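# The Exact Cost of the Hook in Discrete Power Law Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Log-log plots of degree counts often bend on the left, and the bent part is usually discarded. We ask how much accuracy this hook must cost. For an independent sample from $f(x)=x^{-\beta}e^{h(x)}$ on the positive integers, where the unknown $h$ is given for large $x$ by a convergent power series in $1/x$, we show that the minimax mean squared error for $\beta$, over bounded classes of such hooks, is asymptotically
$$\frac{\beta-1}{c\,\Gamma(\beta-1)^2\,n}\left(\frac1{36}\Big(\frac{\log n}{\log\log n}\Big)^3\right)^{\beta-1},\qquad c=e^{h(\infty)}.$$
It is attained by a weighted, right-truncated regression that discards nothing on the left. We also find the exact risk for divergent expansions of Gevrey order $s<1$, and its order of magnitude for $s=1$. The cube and the number 36 come from the discreteness of the data, through the Tricomi–Carlitz polynomials.

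## 1. Introduction

A power law for vertex degrees is seldom believed to hold at small degrees. In their study of regression on the log-log plot, Abramson and Berg [Abramson and Berg 09] point to two defects of the plot: empty cells on the right, and a "hook" on the left. Their occupancy theorem deals with the first, and they leave the second to be removed by eye. Our question is what the hook costs when it is handled as well as possible.

Let $X_1,\dots,X_n$ be independent with mass function
$$f(x)=x^{-\beta}e^{h(x)},\qquad h(x)\sim a_0+\frac{a_1}x+\frac{a_2}{x^2}+\cdots,\qquad x=1,2,\dots,$$
where $\beta>1$ and the hook $h$ are unknown. Throughout,
$$\alpha=\beta-1,\qquad c=e^{a_0},\qquad H_n(x)=\sum_{i=1}^n1[X_i=x].$$
The Barabási–Albert law $4/(x(x+1)(x+2))$ has this form, as do the Zipf–Mandelbrot and Yule–Simon laws.

For continuous data with $a_1\neq0$, a pure power fitted beyond the best threshold has mean squared error of order $n^{-2/(\beta+1)}$ [Hall 82]. This is optimal if only the size of the first correction is controlled [Hall and Welsh 84, Drees 01]. Fitting a fixed number of corrections reduces the bias [Feuerverger and Hall 99, Preprint 26]. Integer data with a general slowly varying factor are treated in [Bertail et al. 24]. The closest precedent for our method is in time series, where a growing number of regressors is added to the log-periodogram regression [Moulines and Soulier 99], at a logarithmic cost over analytic classes [Iouditsky et al. 01]. We borrow that idea.

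What we add is the exact risk for integer data, which is governed by an approximation problem on the set $\{1,\frac12,\frac13,\dots\}$. Its solution differs in order of magnitude from that of the corresponding problem on an interval. It also shows how far to the right the regression must extend.

## 2. The Regression and the Information It Retains

Fix $0\le s\le1$ and $R>0$. Let $\|h\|$ be the least $M$ for which there are $a_0,a_1,\dots$ with
$$\Big|h(x)-\sum_{j<m}a_jx^{-j}\Big|\le M\,(m!)^s\Big(\frac Rx\Big)^m\qquad\text{for all integers }m\ge0,\ x\ge1.$$
This is a norm. Fix also $M>0$ and $1<\beta_-<\beta_+$, and let $\mathcal F$ be the class of mass functions $x^{-\beta}e^{h(x)}$ with $\beta_-\le\beta\le\beta_+$ and $\|h\|\le M$. An *inner point* of $\mathcal F$ is one at which these three inequalities are strict. On $\mathcal F$,
$$|h(x)|\le M,\qquad |h(x)-a_0|\le MR/x.\tag{2.1}$$

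With $s=0$ and suitable $R$, the norm is finite for every $h$ that equals a convergent series in $1/x$ from some point on, whatever its earlier values. This covers the Barabási–Albert and Zipf–Mandelbrot laws.

With $s=R=1$, it is finite for the Yule–Simon and Waring laws $f(x)\propto\Gamma(x+a)/\Gamma(x+a+\beta)$, $a>-1$. Indeed, for these laws
$$h(x)=a_0+\int_0^\infty e^{-xv}g(v)\,dv,\qquad g(v)=\frac1v\Big(e^{-av}\frac{1-e^{-\beta v}}{1-e^{-v}}-\beta\Big).$$
Cauchy's estimate on unit discs gives $|g^{(m)}(v)|\le Cm!\,e^{\max(0,-a)v}$, and repeated integration by parts gives the claim.

Given a degree $k$ and a truncation point $y$, minimize
$$\sum_{x\le y}H_n(x)\Big(\log\frac{H_n(x)}n+b\log x-P(1/x)\Big)^2$$
over real $b$ and polynomials $P$ of degree at most $k$. Let $\hat\beta$ be the point of $[1,\log n]$ nearest to the minimizing $b$. The weights are observed, so no iteration is needed. The precision of the fit is measured by
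$$I_{k,y}(f)=\min_{\deg P\le k}\ \sum_{x\le y}f(x)\big(\log x-P(1/x)\big)^2,$$
and we put $\hat I=I_{k,y}(H_n/n)$. If some $x\le y$ has zero count, we set $\hat\beta=\hat I=1$.

**Theorem 2.1.** *Let*
$$I_k^*(f)=\frac{c\,\Gamma(\alpha)^2}{\alpha}\Big(\frac9{2k^3}\Big)^{\alpha}.$$
*If $k\to\infty$ and $y/k^3\to\infty$, with $y=\infty$ allowed, then $I_{k,y}(f)/I^*_k(f)\to1$ uniformly on $\mathcal F$. If $k\to\infty$ and $y/k^3$ stays bounded, the upper limit of the ratio is less than 1 for each $f\in\mathcal F$.*

The proof is in Section 5. For comparison, the classical Müntz distance formula gives
$$\min_{\deg P\le k}\int_1^\infty x^{-\beta}\big(\log x-P(1/x)\big)^2dx=\frac1{\alpha^3}\prod_{j=1}^k\Big(\frac j{j+\alpha}\Big)^2\sim\frac{\Gamma(\alpha)^2}{\alpha\,k^{2\alpha}}.$$
Discreteness thus replaces $k^2$ by $2k^3/9$. A similar change of exponent is known for conjugate gradients on a discrete spectrum; see [Velikanov and Yarotsky 22].

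## 3. The Main Theorem

Write $\ell=\log\log n$. For $s<1$, put
$$k_n=\Big\lceil\frac{(1+\ell^{-1/2})\log n}{2(1-s)\ell}\Big\rceil,\qquad v_n(f)=\frac{\alpha}{c\,\Gamma(\alpha)^2\,n}\left(\frac1{36}\Big(\frac{\log n}{(1-s)\ell}\Big)^3\right)^{\alpha}.$$
For $s=1$, put $k_n=\lceil(2+20R)\log n\rceil$ and $v_n(f)=(\log n)^{3\alpha}/n$.

**Theorem 3.1.** *Let $X_1,\dots,X_n$ be independent with law $f\in\mathcal F$. Compute $\hat\beta$ with degree $k_n$ and a truncation point satisfying*
$$y_n/k_n^3\to\infty,\qquad y_n=n^{o(1)}.\tag{3.1}$$

*(i) Uniformly on $\mathcal F$, $\sqrt{n\hat I}\,(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,1)$.*

*(ii) If $s<1$, then $\mathrm E_f(\hat\beta-\beta)^2/v_n(f)\to1$ uniformly on $\mathcal F$. Moreover, for every inner point $f_0$ and every $\varepsilon>0$,*
$$\liminf_{n\to\infty}\ \inf_T\ \sup_f\ \frac{\mathrm E_f(T-\beta)^2}{v_n(f)}\ge1,\tag{3.2}$$
*where $T$ ranges over all estimators and $f$ over the members of $\mathcal F$ with $|\beta-\beta_0|+\|h-h_0\|\le\varepsilon$.*

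*(iii) If $s=1$, then $\mathrm E_f(\hat\beta-\beta)^2=O(v_n(f))$ uniformly on $\mathcal F$, and the left side of (3.2) is positive.*

**Remark 3.2.** (a) For $s<1$ the estimator needs no knowledge of $M$, $R$ or $\beta_\pm$. At the Barabási–Albert law, with $s=0$, we have $v_n=(\log n/\log\log n)^6/(2592\,n)$.

(b) The choice $y_n=\lceil(\log n)^4\rceil$ always satisfies (3.1). Thus only a tiny part of the range of nonzero counts found in [Abramson and Berg 09] is needed.

(c) The asymptotics involve iterated logarithms, so a standard error should be taken from (i) rather than from $v_n$. We do not determine the constant when $s=1$.

*Proof.* We use Theorem 2.1 and the two lemmas of Section 4. In the first three steps $k=k_n$ and $y=y_n$, and all estimates are uniform on $\mathcal F$.

*Step 1: the bias.* We claim that there is a polynomial $Q$ of degree at most $k$ with
$$\varepsilon_n:=\sup_{x\ge1}|h(x)-Q(1/x)|=o(n^{-1/2}).$$
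For $s=1$, Lemma 4.1 with $l=\lceil\log n\rceil$ and $m=\lceil eRl\rceil$ gives $\varepsilon_n\le2M/n$. For $s<1$, take $m=\lfloor k/\log k\rfloor$ and $l=k-7m$. Since $\log k=\ell-\log\ell+O(1)$,
$$\log\varepsilon_n\le-(1-s)k\log k+O(k\log\log k)\le-\tfrac12(1+\ell^{-1/2})\log n+O\Big(\frac{\log\ell}{\ell}\log n\Big),$$
which proves the claim.

*Step 2: linearization.* Write $H_n/n=f\cdot(1+\delta)$, $I=I_{k,y}(f)$, and $\langle g_1,g_2\rangle=\sum_{x\le y}fg_1g_2$. Suppose that $|\delta(x)|\le\Delta\le1/3$ for all $x\le y$. Then $|\hat I/I-1|\le\Delta$.

Let $r$ and $\hat r$ be the residuals $\log x-P(1/x)$ attaining $I$ and $\hat I$. Their difference is a polynomial in $1/x$ of degree at most $k$, and so is orthogonal to $r$. Hence
$$\langle\hat r-r,\hat r-r\rangle=\langle\hat r,\hat r\rangle-I\le\Big(\frac{1+\Delta}{1-\Delta}-1\Big)I\le3\Delta I.$$
By the normal equations, the minimizing $b$ satisfies
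$$\hat I\,(b-\beta)=-\big\langle(1+\delta)\big(h-Q(1/x)+\log(1+\delta)\big),\ \hat r\big\rangle.$$
The first argument is $\delta+O(\Delta^2+\varepsilon_n)$. The Cauchy–Schwarz inequality therefore gives
$$\hat I\,(b-\beta)=-\langle\delta,r\rangle+O\big((\Delta^{3/2}+\varepsilon_n)\sqrt I\big),\qquad b-\beta=O\big((\Delta+\varepsilon_n)/\sqrt I\big).\tag{3.3}$$

*Step 3: the upper bounds.* Take $\Delta=n^{-2/5}$. We have $\min_{x\le y}f(x)=n^{-o(1)}$, so by Chernoff's inequality the supposition of Step 2 fails with probability $O(\exp(-n^{1/6}))$. Because $\langle1,r\rangle=0$,
$$Z_n:=\sqrt{n/I}\,\langle\delta,r\rangle=(nI)^{-1/2}\sum_{i=1}^nr(X_i)1[X_i\le y]$$
has mean 0 and variance 1. Since $f(x)r(x)^2\le I$, its normalized summands are bounded by $n^{-1/2+o(1)}$. The Berry–Esseen theorem shows that $Z_n$ is asymptotically normal.

Off the exceptional event, (3.3) and Theorem 2.1 show that $\hat\beta=b$ for large $n$, and that
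$$\sqrt{nI}\,(\hat\beta-\beta)=-(1+o(1))Z_n+o(1),$$
with deterministic bounds on the error terms. On the exceptional event both $\hat\beta$ and $Z_n$ are bounded by powers of $n$, so it is negligible for second moments. This proves (i), and also that $nI\,\mathrm E_f(\hat\beta-\beta)^2\to1$. Theorem 2.1 now gives the assertions about $\hat\beta$ in (ii) and (iii).

*Step 4: the lower bounds.* Now let $k=\lfloor\log n/(2(1-s)\ell)\rfloor$ if $s<1$, and $k=\lfloor\gamma\log n\rfloor$ if $s=1$, where $\gamma>0$ is small. Let $I=I_{k,\infty}(f_0)$ be attained by $r(x)=\log x-P(1/x)$, and put $\theta_n=k/\sqrt{nI}=n^{-1/2}k^{O(1)}$.

Since $f_0(x)r(x)^2\le I$, we have $|P(1/x)|=O(k^{\beta_0/2})$ for $x\le2k$. Lemma 4.2 gives $\|P(1/\cdot)\|\le C^kk^{(1-s)k}$, and hence
$$\theta_n\|P(1/\cdot)\|\to0.\tag{3.4}$$
For $s<1$ this holds because $(1-s)k\log k\le\frac12\log n-(1-s)k\log\ell+O(k)$. For $s=1$ we choose $\gamma$ so that $C^k\le n^{1/4}$.

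For $|\theta|\le\theta_n$, let $f_\theta=f_0e^{-\theta r}/N_\theta$, where $N_\theta$ normalizes. This law has exponent $\beta_0+\theta$ and hook $h_0+\theta P(1/x)-\log N_\theta$. By (3.4) and dominated convergence, $N_\theta\to1$ uniformly. So for large $n$ all the $f_\theta$ are admitted in (3.2), and $v_n(f_\theta)/v_n(f_0)\to1$ uniformly.

The Fisher information $i(\theta)$ of this exponential family is at most $\sum_xf_\theta r^2$. For $x\le n^{4/\alpha_0}$ we have $f_\theta/f_0\to1$ uniformly. For larger $x$ we use $f_\theta(x)=O(x^{-1-\alpha_0/2})$ and $|r(x)|\le\log x+\sqrt n$, which give a contribution $O(1/n)=o(I)$. Thus $i(\theta)\le(1+o(1))I$.

The van Trees inequality [Gill and Levit 95], with prior density $\theta_n^{-1}\cos^2(\pi\theta/2\theta_n)$, states that for every $T$,
$$\sup_{|\theta|\le\theta_n}\mathrm E_{f_\theta}(T-\beta_0-\theta)^2\ge\frac1{n\sup_\theta i(\theta)+\pi^2/\theta_n^2}.$$
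The right side is at least $(1-o(1))/(nI)$. By Theorem 2.1, $1/(nI)$ is asymptotic to $v_n(f_0)$ when $s<1$, and to a positive multiple of it when $s=1$. □

Steps 1 and 2 make no use of independence, so they also apply to the degrees of a single graph.

**Corollary 3.3.** *Let $H_n$ be random counts with $\max_x|H_n(x)/n-f(x)|=O_P(\sqrt{\log n/n})$ for some $f\in\mathcal F$. With degree $k_n$ and $y_n=\lceil(\log n)^4\rceil$, we have $\hat\beta-\beta=O_P(n^{-1/2}(\log n)^{6\beta})$.*

*Proof.* In (3.3), $\Delta=O_P(n^{-1/2}(\log n)^{4\beta+1/2})$ and $I^{-1/2}=O((\log n)^{3\alpha/2})$. □

By [van der Hofstad 17, Theorem 8.3], the hypothesis holds for the preferential attachment tree with weights degree${}+a$, $a>-1$. There $f$ is the Waring law with $\beta=3+a$, and one takes $s=R=1$. We do not claim that the power of the logarithm is optimal.

## 4. Two Interpolation Bounds Needed for the Main Theorem

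**Lemma 4.1.** *For integers $l,m\ge1$ there is a polynomial $Q$ of degree at most $l+7m$ such that $|h(x)-Q(1/x)|\le2\|h\|(l!)^s(R/m)^l$ for all integers $x\ge1$.*

*Proof.* Put $B=\|h\|(l!)^sR^l$ and $g(x)=h(x)-\sum_{j<l}a_jx^{-j}$, so that $|g(x)|\le Bx^{-l}$. The Lagrange basis for the nodes $1,\frac12,\dots,\frac1{2m}$ is
$$\lambda_i(t)=\prod_{j\ne i}\frac{i(1-jt)}{i-j}.\tag{4.1}$$
For $x>2m$,
$$\sum_i|\lambda_i(1/x)|\le\sum_{i=1}^{2m}\frac{(2m)^{2m-1}}{(i-1)!\,(2m-i)!}\le(2e)^{2m}\le2^{5m}.$$
Take
$$Q(t)=\sum_{j<l}a_jt^j+\sum_{i\le m}g(i)(it)^{l+5m}\lambda_i(t).$$
At $t=1/x$ the second sum equals $g(x)$ if $x\le m$, vanishes if $m<x\le2m$, and has modulus at most $Bx^{-l}$ if $x>2m$. □

**Lemma 4.2.** *There is $C=C(R)$ such that every polynomial $P$ of degree at most $k$, $k\ge1$, satisfies $\|P(1/\cdot)\|\le C^kk^{(1-s)k}\max_{x=1,\dots,2k}|P(1/x)|$.*

*Proof.* Let the maximum be 1. Interpolating by (4.1) at the nodes $1/k,\dots,1/(2k)$ gives
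$$|P(t)|\le(10k)^k2^k/k!\le A:=(20e)^k$$
for complex $|t|\le2/k$. Hence the coefficients of $P$ satisfy $|p_j|\le A(k/2)^j$, and
$$\Big|P(1/x)-\sum_{j<m}p_jx^{-j}\Big|\le3A(k/x)^m.$$
For $x\ge k$ this follows by summing over $j\ge m$. For $x<k$ it follows by summing over $j<m$ and using $|P(1/x)|\le1$. The left side vanishes if $m>k$. If $m\le k$, then $k^m\le k^{(1-s)k}(e^km!)^s$ and $R^{-m}\le\max(1,1/R)^k$. □

## 5. A Proof of the Information Formula

We rescale the discrete problem so that it converges to an extremal problem for entire functions. On an interval this strategy goes back to Bernstein; see [Ganzburg 08]. Put
$$\tau_k=\tfrac13(2k)^{3/2},\qquad u_x=\tau_k/\sqrt x.$$
Let $\mathcal E$ be the space of even entire functions of exponential type at most 1 that are real on the real axis. Constants $C$ do not depend on $j$, $k$ or $x$.

### 5.1. Polynomials that imitate the cosine

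Define $p_{-1}=0$, $p_0=1$ and $p_{m+1}(z)=zp_m(z)-p_{m-1}(z)/(m+1)$. These are the Tricomi–Carlitz polynomials with parameter 1. By [Carlitz 58], they are orthogonal, with squared norms $1/(m+1)!$, for the measure with mass $\frac12q(x)$ at each point $\pm x^{-1/2}$, where
$$q(x)=x^{x-1}e^{-x}/x!\asymp x^{-3/2},\qquad x=1,2,\dots.$$
Detailed asymptotics are in [Wu et al. 14]. We derive directly the few estimates we need.

Let $d_m=\sqrt2\,\Gamma(\frac{m+3}2)/\Gamma(\frac{m+2}2)$. This sequence is increasing and $d_md_{m+1}=m+2$, so $\sqrt{m+1}\le d_m\le\sqrt{m+2}$. The polynomials $w_m=d_0\cdots d_{m-1}p_m$ have squared norms $d_0/d_m$ and satisfy
$$w_{m+1}+w_{m-1}=zd_mw_m.\tag{5.1}$$
Put $\phi_j=(-1)^jw_{2j}$, an even polynomial of degree $2j$. Then
$$\sum_xq(x)\phi_i(x^{-1/2})\phi_j(x^{-1/2})=1[i=j]\,d_0/d_{2j}.\tag{5.2}$$

**Lemma 5.1.** *(a) $\phi_j(u/\tau_j)\to\cos u$ locally uniformly on $\mathbb C$.*

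*(b) For $j\le m$ and complex $z$, $|\phi_j(z)|\le\phi_m(\mathrm i|z|)\le\cosh(C\tau_m|z|)$.*

*(c) For all integers $x\ge1$, $|\phi_j(x^{-1/2})|\le C(1+\tau_jx^{-1/2})$.*

*Proof.* With $\psi_j=(-1)^jw_{2j+1}$, (5.1) reads $\psi_j-\psi_{j-1}=zd_{2j}\phi_j$ and $\phi_{j+1}-\phi_j=-zd_{2j+1}\psi_j$. Iteration gives
$$\phi_j(z)=\sum_{l\ge0}(-1)^le_{j,l}z^{2l},\qquad e_{j,l}=\sum d_{m_1}\cdots d_{m_{2l}},$$
summed over $0\le m_1<\dots<m_{2l}<2j$ with $m_1$ even and alternating parities. Since $\tau_j=\frac12\int_0^{2j}\sqrt m\,dm$, a Riemann sum shows that $e_{j,l}\sim\tau_j^{2l}/(2l)!$ for fixed $l$. Dropping the parity condition gives $e_{j,l}\le(C\tau_j)^{2l}/(2l)!$. Also $e_{j,l}$ is nondecreasing in $j$. These facts prove (a) and (b).

For (c), let $z=x^{-1/2}$ and $j\ge1$. If $x<2j+2$, then (5.2) gives $|\phi_j(z)|\le q(x)^{-1/2}\le Cj^{3/4}\le C'\tau_jz$. Otherwise $zd_m\le1$ for $m\le2j$. By (5.1),
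$$E_m:=w_m^2+w_{m-1}^2-zd_mw_mw_{m-1}=w_{m+1}^2+w_m^2-zd_mw_{m+1}w_m.$$
Thus $E_m\ge|w_mw_{m+1}|$, $E_m\ge\frac34w_m^2$, and
$$E_{m+1}-E_m=-z(d_{m+1}-d_m)w_mw_{m+1}\le z(d_{m+1}-d_m)E_m.$$
As $E_0=1$, we get $E_{2j}\le e$, and so $|\phi_j(z)|\le2$. □

We next build a damping factor. For fixed $0<\varepsilon\le1$ and an integer $N\ge1$, let $j=\lfloor\varepsilon k/N\rfloor$ and
$$K_k^\varepsilon(u)=\left(\frac{1-\phi_j(u/\tau_k)}{e_{j,1}\,(u/\tau_k)^2}\right)^N.$$
This is an even polynomial of degree at most $2\varepsilon k$. By Lemma 5.1(a), locally uniformly on $\mathbb C$,
$$K_k^\varepsilon(u)\to\kappa_\varepsilon(u)=\Big(\frac{\sin\omega u}{\omega u}\Big)^{2N},\qquad\omega=\tfrac12(\varepsilon/N)^{3/2}.$$
For large $k$, with $C$ depending on $\varepsilon$ and $N$,
$$|K_k^\varepsilon(u_x)|\le C(1+u_x)^{-N},\qquad K_k^\varepsilon(\mathrm iv)\ge1+v^2/C\quad(v\text{ real}).\tag{5.3}$$
The first bound follows from the convergence when $u_x\le1$, and from Lemma 5.1(c) otherwise. The second holds because $K_k^\varepsilon(\mathrm iv)$ has nonnegative coefficients, constant term 1, and a coefficient of $v^2$ with a positive limit.

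Let $\nu_k$ be the measure with mass $\tau_kx^{-3/2}$ at each $u_x$. It satisfies $\nu_k(0,U]\le CU$ for all $U>0$.

**Lemma 5.2.** *Let $S_k$ be real even polynomials of degree at most $2k$, given for infinitely many $k$. Suppose that for every $\eta>0$,*
$$\limsup_k\int_{[\eta,\infty)}\frac{S_k(u)^2}{(1+u)^2}\,d\nu_k<\infty.$$
*Then a subsequence converges locally uniformly on $\mathbb C$ to a member of $\mathcal E$.*

*Proof.* Fix $\varepsilon$, take $N=1$ and $m=k+\lfloor\varepsilon k\rfloor$, and expand
$$T_k(u):=S_k(u)K_k^\varepsilon(u)=\sum_{j\le m}\gamma_j\phi_j(u/\tau_k).$$
Let $W_k^2=\int T_k^2\,d\nu_k$, which is finite. Since $\sum_{j\le m}d_{2j}=O(\tau_k)$, (5.2) and the Cauchy–Schwarz inequality give $\sum|\gamma_j|\le CW_k$. By Lemma 5.1(b),
$$|T_k(u)|\le CW_k\,\phi_m(\mathrm i|u|/\tau_k).\tag{5.4}$$
So for $\eta\le1$, the interval $(0,\eta)$ contributes at most $C'\eta W_k^2$ to $W_k^2$. Choose $\eta$ with $C'\eta\le\frac12$. The hypothesis and (5.3) then show that $W_k$ is bounded.

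Now (5.4) and Lemma 5.1(a) give, for every $U$,
$$\limsup_k\max_{|u|=U}|T_k(u)|\le C\cosh\big((1+\varepsilon)^{3/2}U\big).$$
On the circles of radius $U=(l+\frac12)\pi/\omega$, $l=0,1,\dots$, we have $|\kappa_\varepsilon|\ge U^{-2}/C$. By the maximum principle the $S_k$ are locally bounded, and every limit function has type at most $(1+\varepsilon)^{3/2}$. Since $\varepsilon$ is arbitrary, Montel's theorem finishes the proof. □

### 5.2. The limiting problem

Fix $\alpha>0$. Let $d\mu=2u^{2\alpha-1}du$ on $(0,\infty)$, and let $\Lambda=4^\alpha\Gamma(\alpha)^2/\alpha$.

**Lemma 5.3.** *The minimum of $\int(\log u^{-2}-F)^2d\mu$ over $F\in\mathcal E$ is $\Lambda$. It is attained with a residual $\rho_*=\log u^{-2}-F_*$ that is $O(u^{-\alpha-1/2})$ as $u\to\infty$.*

*Proof.* We use standard facts about Bessel functions from [Watson 44]. Put $A=2^{\alpha-1}\Gamma(\alpha)$ and $g(u)=Au^{1-\alpha}J_{\alpha-1}(u)$, so that $g\in\mathcal E$ and $g(0)=1$. Define
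$$\rho_*(u)=2\int_u^\infty g(v)\,\frac{dv}v.$$
For large $v$, $g(v)$ is a constant times $v^{1/2-\alpha}(\cos(v-v_0)+O(1/v))$, and integration by parts gives the stated decay. Up to a constant, $F_*(u)=2\int_0^u(g(v)-1)\,dv/v$, so $F_*\in\mathcal E$.

Integrating by parts twice, with $(u^\alpha J_\alpha)'=u^\alpha J_{\alpha-1}$, gives
$$\int\rho_*^2\,d\mu=\frac{4A}\alpha\int_0^\infty\rho_*u^\alpha J_{\alpha-1}\,du=\frac{8A^2}\alpha\int_0^\infty J_{\alpha-1}J_\alpha\,du=\Lambda,$$
since the last integral is $\frac12$ for $\alpha>0$ [Watson 44, §13.42].

It remains to show that $\rho_*$ is orthogonal to every $G\in\mathcal E\cap L^2(\mu)$. Fix an integer $N>\alpha+2$. The functions
$$G_\varepsilon(u)=G((1-\varepsilon)u)\Big(\frac{\sin(\varepsilon u/N)}{\varepsilon u/N}\Big)^N$$
lie in $\mathcal E$ and tend to $G$ in $L^2(\mu)$ as $\varepsilon\to0$. Since $u^{N-1}G_\varepsilon\in L^2(\mathbb R)$, the Paley–Wiener theorem gives $|G_\varepsilon(u)|\le C|u|^{1-N}e^{|\operatorname{Im}u|}$.

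For $\xi\ge1$, consider $u^\alpha H^{(1)}_{\alpha-1}(\xi u)$ in the upper half-plane, where $H^{(1)}$ is the Hankel function. It is $O(|u|^{\alpha-1/2}e^{-\operatorname{Im}u})$ at infinity and $O(|u|^{p})$ at zero for some $p>-1$. For $u>0$, its values at $u$ and $-u$ add up to $2u^\alpha J_{\alpha-1}(\xi u)$. Multiplying by $G_\varepsilon$ and closing the contour, we obtain
$$\int G_\varepsilon(u)\,g(\xi u)\,d\mu=0.$$
Integration against $2\,d\xi/\xi$ over $[1,\Xi]$ shows that $G_\varepsilon$ is orthogonal to $\rho_*(u)-\rho_*(\Xi u)$. The squared norm of $\rho_*(\Xi u)$ is $\Xi^{-2\alpha}\Lambda$. Let $\Xi\to\infty$, and then $\varepsilon\to0$. □

### 5.3. Passage to the limit

*Proof of Theorem 2.1.* By compactness of $[\beta_-,\beta_+]$, it is enough to treat sequences $f_k\in\mathcal F$, indexed by infinitely many $k$, with $\alpha_k\to\alpha$. Let $\mu_k$ put at each $u_x$ the mass
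$$c_k^{-1}\tau_k^{2\alpha_k}f_k(x)=c_k^{-1}e^{h_k(x)}\,u_x^{2\alpha_k-1}\,\tau_kx^{-3/2}.\tag{5.5}$$
By (2.1) and a Riemann sum, $\mu_k\to\mu$ vaguely on $(0,\infty)$. Also $\mu_k(0,U]\le CU^{2\alpha_k}$ for all $U>0$. Since $\log x=\log u_x^{-2}+\log\tau_k^2$,
$$\Lambda_k:=c_k^{-1}\tau_k^{2\alpha_k}I_{k,y}(f_k)=\min_S\int_{[\tau_k/\sqrt y,\,\infty)}(\log u^{-2}-S)^2\,d\mu_k,\tag{5.6}$$
where $S$ ranges over real even polynomials of degree at most $2k$. As $4/\tau_k^2=9/(2k^3)$, the first assertion of the theorem amounts to $\Lambda_k\to\Lambda$.

*The upper bound.* Fix an integer $N>\beta_+$. Write $K=K_k^1$, and define
$$\rho_k(u)=K(u)\int_0^\infty\frac{2v\,dv}{K(\mathrm iv)(u^2+v^2)},\qquad u>0.$$
With the integral stopped at $V$, the right side equals
$$\int_0^V\frac{K(u)-K(\mathrm iv)}{K(\mathrm iv)(u^2+v^2)}\,2v\,dv+\log\Big(1+\frac{V^2}{u^2}\Big).$$
The first term is an even polynomial in $u$ of degree at most $2k$. The second is $\log u^{-2}+\log V^2+o(1)$ as $V\to\infty$. Hence $S_k^0=\log u^{-2}-\rho_k$ is a pointwise limit of such polynomials, and so is one itself.

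By (5.3) and dominated convergence, $\rho_k$ tends locally uniformly on $(0,\infty)$ to a function $\rho$, and
$$|\rho_k(u_x)|\le C(1+|\log u_x|)(1+u_x)^{-N}.$$
The same bound holds for $\rho$ at every $u>0$. Lemma 5.2 applies to $S_k^0$ and shows that $\log u^{-2}-\rho\in\mathcal E$. Therefore $G=\rho_*-\rho$ extends to a member of $\mathcal E$, and it lies in both $L^2(\mu)$ and $L^2(\mathbb R)$. By the Paley–Wiener theorem,
$$G(u)=\int_0^1\chi(\xi)\cos(\xi u)\,d\xi$$
for some real $\chi\in L^2(0,1)$.

For $0<\varepsilon<1$, put
$$G_k(u)=\int_0^1\chi(\xi)\,\phi_{\lfloor(1-\varepsilon)k\xi^{2/3}\rfloor}(u/\tau_k)\,d\xi,\qquad\sigma_k=\rho_k+K_k^\varepsilon G_k.$$
The product $K_k^\varepsilon G_k$ has degree at most $2k$, so $\sigma_k$ is an admissible residual in (5.6). By Lemma 5.1 and (5.3), $\sigma_k$ tends locally uniformly on $(0,\infty)$ to
$$\sigma^\varepsilon(u)=\rho(u)+\kappa_\varepsilon(u)\,G\big((1-\varepsilon)^{3/2}u\big),$$
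and $|\sigma_k(u_x)|\le C(1+|\log u_x|)(1+u_x)^{1-N}$.

Summing over dyadic intervals, with $\mu_k(0,U]\le CU^{2\alpha_k}$, shows that the contributions to $\int\sigma_k^2\,d\mu_k$ near 0 and $\infty$ are uniformly small. So for every $\eta\ge0$,
$$\int_{u\ge\eta}\sigma_k^2\,d\mu_k\to\int_{u\ge\eta}(\sigma^\varepsilon)^2\,d\mu.$$
As $\varepsilon\to0$, $\sigma^\varepsilon\to\rho+G=\rho_*$ in $L^2(\mu)$. Taking $\eta=0$ gives $\limsup\Lambda_k\le\Lambda$.

If $y/k^3$ is bounded, then $\tau_k/\sqrt y\ge\eta$ for some $\eta>0$. In that case $\limsup\Lambda_k\le\int_\eta^\infty\rho_*^2\,d\mu<\Lambda$, which is the second assertion of the theorem.

*The lower bound.* Suppose that $y/k^3\to\infty$, so that $\tau_k/\sqrt y\to0$. Pass to a subsequence along which $\Lambda_k$ tends to its lower limit, which is finite, and let $S_k$ attain (5.6). By (5.5),
$$(1+u)^{-2}\,d\nu_k\le C_\eta\,d\mu_k\quad\text{on }[\eta,\infty).$$
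The integrals $\int(\log u)^2(1+u)^{-2}d\nu_k$ are bounded, so Lemma 5.2 applies. Along a further subsequence, $S_k\to F\in\mathcal E$ locally uniformly. For $0<\eta<U<\infty$ it follows that
$$\liminf\Lambda_k\ge\int_\eta^U(\log u^{-2}-F)^2\,d\mu.$$
Letting $\eta\to0$ and $U\to\infty$ and applying Lemma 5.3, we obtain $\liminf\Lambda_k\ge\Lambda$. □
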